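# A short proof of asymptotic normality for double/debiased machine learning of impulse response functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the double/debiased machine learning estimator of Ballinari and Wehrli for the impulse response function is asymptotically normal at the parametric rate. One moment bound for non-random nuisance functions, followed by Fubini's theorem, covers both independent series and a single series. No coupling theorem or conditional convergence argument is used, and several moment assumptions drop out. For a single series we obtain the full theorem in its current form (December 2026), which assumes $\beta$-mixing. Its earlier form assumed only $\alpha$-mixing. We do not prove that form, because it is false: we construct a bounded, geometrically $\alpha$-mixing process and a learner that meet all of its hypotheses and make the estimator inconsistent.

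**JEL classification:** C14, C22

## 1 Introduction

Impulse response functions (IRFs) describe how an intervention, such as a change in a policy rate, propagates through a time series. They are commonly estimated by local projections (Jordà, 2005) or by propensity score weighting (Angrist et al., 2018). Ballinari and Wehrli (2024), henceforth BW, combine the two through the double machine learning (DML) method of Chernozhukov et al. (2018). Their main result is that the estimator is asymptotically normal at rate $\sqrt T$, even when the nuisance functions are learned more slowly. Their Theorem 3 states this for several independent series, and their Theorem 4 for one series cut into folds.

With one series, the difficulty is that the learner is trained and evaluated on dependent data. BW (2024) approach this under $\alpha$-mixing. Their revision (BW, 2026) assumes $\beta$-mixing instead and uses the coupling lemma of Berbee (1979). Semenova et al. (2023) had earlier justified cross-fitting with omitted neighbours through Strassen's coupling, and Gonçalves et al. (2026) and Yu et al. (2026) also rely on couplings. Nikolaishvili (2026), whose order of argument is closest to ours, bounds the error for fixed fits and then transfers the bound to estimated ones, under geometric $\beta$-mixing and $L_q$ rates with $q>2$. Ciganovic et al. (2026) and Balkus et al. (2026) study other splitting schemes.

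This note proves both theorems with one lemma and one paragraph. The argument gives Theorem 3 of both versions and Theorem 4 of BW (2026) in full, under weaker assumptions. It also gives Theorem 4 of BW (2024) for every $\beta$-mixing process, whatever the rate of $\beta$-mixing. Some restriction is unavoidable, since we show that this last theorem is false as stated. We know of no earlier counterexample.

The ingredients of the proof are known. The expansion of the score is standard, and we use it in the form found in Chernozhukov et al. (2022), Gonçalves et al. (2026) and Nikolaishvili (2026). Comparing separated blocks with independent ones in total variation is the device of Yu (1994), applied to cross-validation by Xu et al. (2020). What is offered here is the short route through them, the reduced assumptions and the counterexample.

Section 2 fixes notation and Section 3 states the limit theorems. Section 4 compares them with earlier results and presents the counterexample. Section 5 concludes, and the Appendix contains the proofs.

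## 2 Notation and identification

### 2.1 Notation

Consider a process $\{(Y_t,X_t,D_t):t\ge1\}$ with real outcome $Y_t$, covariates $X_t\in\mathbb R^n$ and treatment $D_t\in\{0,1\}$. Fix a horizon $h\in\mathbb N_0$, on which everything below may depend, and put $Z_t=(Y_{t+h},X_t,D_t)$. We write $\|\cdot\|_q$ for the $L_q$-norm and $P_A$ for the law of $A$. The total variation distance is
$$d(P,Q)=\sup_{0\le F\le1}\Big|\int F\,dP-\int F\,dQ\Big|,$$
with $F$ ranging over measurable functions.

The mixing coefficients compare the past $(Z_u)_{u\le t}$ with the future $(Z_u)_{u\ge t+s}$. The coefficient $\alpha(s)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $t$, past events $A$ and future events $B$. The coefficient $\beta(s)$ is the supremum over $t$ of the distance $d$ between the joint law of past and future and the product of their laws. Both are non-increasing in $s$, and each vanishes exactly when past and future are independent. The process is $\beta$-mixing if $\beta(s)\to0$.

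### 2.2 Identification

**Assumption 1.** There are measurable functions $\Gamma_0=(\mu_0,e_0)$ with $0<e_0<1$ and a number $\theta_0$ such that, for all $t$,
$$\mathbb E[Y_{t+h}\mid D_t,X_t]=\mu_0(D_t,X_t),\qquad \mathbb E[D_t\mid X_t]=e_0(X_t),\qquad \mathbb E[\mu_0(1,X_t)-\mu_0(0,X_t)]=\theta_0 .$$

The number $\theta_0$ is the IRF at horizon $h$. Its causal interpretation, which BW discuss, plays no role below. For a pair $\Gamma=(\mu,e)$, define the score
$$g(Z_t;\Gamma)=\mu(1,X_t)-\mu(0,X_t)+w_t(e)\big(Y_{t+h}-\mu(D_t,X_t)\big),\qquad w_t(e)=\frac{D_t}{e(X_t)}-\frac{1-D_t}{1-e(X_t)},\tag{1}$$
with any fixed convention for division by zero. The true score $G_t=g(Z_t;\Gamma_0)$, when integrable, satisfies
$$\mathbb E[G_t\mid X_t]=\mu_0(1,X_t)-\mu_0(0,X_t),\qquad \mathbb E[G_t]=\theta_0.\tag{2}$$

## 3 Estimation

We treat known nuisance functions first, then estimated ones with independent series, and finally a single series. Assumptions 1, 2 and 4 restate Assumptions 1, 3 and 5 of BW. Assumption 3 is a weakening of their Assumption 4.

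### 3.1 The oracle estimator

**Assumption 2.** For some $\nu>2$:

1. $\{G_t\}$ is weakly stationary and $C=\sup_t\|G_t\|_\nu<\infty$.
2. The $\alpha$-mixing coefficients $\alpha_G$ of $\{G_t\}$ satisfy $\sum_s\alpha_G(s)^{1-2/\nu}<\infty$.
3. $V_0=\lim_{T\to\infty}\operatorname{Var}\big(T^{-1/2}\sum_{t\le T}G_t\big)>0$.

**Theorem 1.** *Under Assumptions 1 and 2, the oracle estimator $\tilde\theta=T^{-1}\sum_{t\le T}G_t$ satisfies $\sqrt T(\tilde\theta-\theta_0)\overset{d}{\to}\mathcal N(0,V_0)$, and $V_0=\sum_{s\in\mathbb Z}\operatorname{Cov}(G_1,G_{1+|s|})$.*

This is the classical central limit theorem for mixing sequences, which BW also cite. It involves no estimated function, and it is the only step for which we invoke results from the literature.

### 3.2 Several independent processes

Fix $K\ge2$ and let $T$ run through multiples of $K$. The data form $K$ folds $S_i=(Z_t)_{t\in\mathcal T_i}$, each with $T/K$ consecutive observations and a training sample $S_{-i}$.

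> **Procedure 1.**
> 1. For each $i$, fit $\hat\Gamma_{-i}=(\hat\mu_{-i},\hat e_{-i})$ on $S_{-i}$.
> 2. Return $\hat\theta=T^{-1}\sum_{i=1}^K\sum_{t\in\mathcal T_i}g(Z_t;\hat\Gamma_{-i})$.

**Assumption 3.** There are non-random sets $\Xi_T\ni\Gamma_0$ of measurable pairs, with rates
$$r_{\mu,T}=\sup_{t,\ (\mu,e)\in\Xi_T}\|(\mu-\mu_0)(D_t,X_t)\|_2,\qquad r_{e,T}=\sup_{t,\ (\mu,e)\in\Xi_T}\|(e-e_0)(X_t)\|_2,$$
such that:

1. $\Pr(\hat\Gamma_{-i}\notin\Xi_T)\le\Delta_T$ for each $i$, where $\Delta_T\to0$.
2. For a fixed $\eta>0$, each $t$ and each $(\mu,e)\in\Xi_T$, we have $\eta\le e(X_t)\le1-\eta$ almost surely.
3. $r_{\mu,T}\to0$, $r_{e,T}\to0$ and $\sqrt T\,r_{\mu,T}\,r_{e,T}\to0$.

As usual, the fits are taken to be jointly measurable in their arguments and the training sample, and $\{\hat\Gamma_{-i}\in\Xi_T\}$ is a measurable condition on that sample.

BW (2024) also require $L_q$-bounded estimation errors for some $q>2$ and a bounded conditional variance of the outcome. BW (2026) instead require more than four moments of the residuals. None of these conditions is needed here.

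**Assumption 4.** With $\mathcal H_t=\sigma\big(X_t,\ (Y_u,X_u,D_u)_{u<t}\big)$, we have for all $t$
$$\mathbb E[D_t\mid\mathcal H_t]=e_0(X_t),\qquad \mathbb E[Y_{t+h}\mid\mathcal H_t,D_t]=\mu_0(D_t,X_t).$$

The cost of estimating the nuisance functions will be measured by
$$\rho_T=\eta^{-2}\Big[\sqrt{2h+1}\,\big(r_{\mu,T}+2C\,r_{e,T}^{1-2/\nu}\big)+\sqrt T\,r_{\mu,T}\,r_{e,T}\Big],$$
which tends to zero by Assumption 3.3.

**Theorem 2.** *Let $S_1,\dots,S_K$ be independent copies of $(Z_t)_{t\le T/K}$, and let $S_{-i}=(S_j)_{j\ne i}$. Under Assumptions 1–4,*
$$\sqrt T(\hat\theta-\theta_0)\overset{d}{\to}\mathcal N(0,V_0).$$

### 3.3 One process

Now let $\mathcal T_1,\dots,\mathcal T_K$ be consecutive blocks of $\{1,\dots,T\}$. For a buffer length $k_T\ge0$, the training sample is
$$S_{-i}=\big(Z_t:\ 1\le t<\min\mathcal T_i-k_T\ \text{ or }\ \max\mathcal T_i+k_T<t\le T\big).\tag{3}$$

**Theorem 3.** *With the training samples (3) and under Assumptions 1–4,*
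$$\mathbb E\min\big\{1,\ \sqrt T\,|\hat\theta-\tilde\theta|\big\}\le K\big(\Delta_T+\rho_T+2\beta(k_T+1)\big).\tag{4}$$
*In particular, if $\beta(k_T+1)\to0$, then*
$$\sqrt T(\hat\theta-\theta_0)\overset{d}{\to}\mathcal N(0,V_0).$$

This contains Theorem 4 of BW (2026), which assumes $\beta(s)\to0$ and $k_T\to\infty$.

It also contains Theorem 4 of BW (2024) for every $\beta$-mixing process. The hypotheses of that theorem imply $\alpha(k_T+1)\to0$. If $\beta(k_T+1)$ stayed away from zero along a subsequence, then $k_T$ would be bounded there, and so equal to a constant $k$ infinitely often. This would force $\alpha(k+1)=0$ and hence $\beta(k+1)=0$, a contradiction.

## 4 Comparison to earlier results

### 4.1 Earlier proofs

BW (2024) split the error into three terms for each treatment arm. They bound each term conditionally on the training sample and remove the conditioning with Lemma 6.1 of Chernozhukov et al. (2018). They then rework the three bounds for a single series. According to its Section 3.3, BW (2026) replaces this last step by Berbee's coupling and three auxiliary lemmas, which produce a copy of each fold independent of its training sample.

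Three observations shorten the argument.

1. For a non-random $\Gamma$, the first-order terms of both arms form a single sequence that is uncorrelated beyond lag $h$. One variance calculation handles them all, and the moment it needs is already in Assumption 2.
2. Capped at one, the error of a fold is a bounded function of the data, so the definition of $\beta$ applies to it directly. This removes the coupling theorem, the enlarged probability space and the conditional convergence lemma.
3. The bound for fixed $\Gamma$ can be integrated against any law for the training sample. We may therefore make the training blocks on the two sides of a fold independent of each other as well, which takes one triangle inequality.

### 4.2 A counterexample under $\alpha$-mixing

In place of $\beta$-mixing, Assumption 6 of BW (2024) asks for $k_T=O(T)$, measurability, and two further conditions. They involve exponents $r,q>p\ge1$ with $1/r=1/r'+1/r''$ and $1/q=1/q'+1/q''$.

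- Uniformly in $t$, the suprema over $\Xi_T$ of $(\mu-\mu_0)(d,X_t)$ and $(e-e_0)(X_t)$ are bounded in $L_{2r'}$ and $L_{2q'}$. The treatment and outcome residuals are bounded in $L_{2r''}$ and $L_{2q''}$.
- $\alpha(k_T)^\psi=o(T^{-1})$, where $\psi=1/p-1/\min(r,q)$.

These conditions are not sufficient.

**Theorem 4.** *There is a strictly stationary process with $X_t$ uniform on $[0,1]^2$, $|Y_t|=1$, $\mu_0=0$, $e_0=1/2$ and $\alpha(s)\le2^{-s}$ that has the following property at every horizon. Let $K\ge2$, let $c_T\in(0,1]$, and let $k_T\ge3\log_2T$ leave all training samples non-empty. Then there is a learner with $\hat e_{-i}=e_0$ and $\sup|\hat\mu_{-i}-\mu_0|\le c_T$ for which all hypotheses of Theorem 4 of BW (2024) hold, and yet*
$$\hat\theta-\tilde\theta\ge 2c_T/K\quad\text{almost surely.}$$

With $c_T=1$ the estimator is inconsistent. With $c_T=T^{-1/3}$ we have $\sqrt T(\hat\theta-\theta_0)\to\infty$ in probability, although the propensity score is known and the regression converges uniformly. Stating the rates in a stronger norm would therefore not rescue the theorem. The learner is adversarial, so the example does not bear on the simulations in BW.

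The faulty step in BW (2024) is their Lemma 1. Its proof applies a mixing inequality for centred variables to $\sup_\Gamma\{g(Z_t,\Gamma)-\mathbb E\,g(Z_t,\Gamma)\}$, which is not centred.

The example adapts a classical way of separating the two mixing conditions, in which infinitely many two-state chains serve as the digits of one real variable (see Bradley, 2005, Section 3.1, for references). Here the digits of later covariates record earlier treatments, which Assumption 4 permits.

A strictly stationary $\alpha$-mixing process has either $\beta(s)\to0$ or $\beta(s)=1$ for all $s$ (Bradley, 2005, Section 4). Theorem 3 establishes the statement of BW (2024) throughout the first class, and Theorem 4 shows that it can fail in the second.

## 5 Conclusion

Asymptotic normality of the DML estimator for the IRF follows from a moment bound at fixed nuisance functions and a comparison of two laws. The same argument serves independent series and a single series, and it gives the finite-sample bound (4). For general learners, $\beta$-mixing cannot be replaced by $\alpha$-mixing, even at a geometric rate. It would be useful to know which restrictions on the learner make $\alpha$-mixing sufficient.

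## Appendix: Proofs

**Proof of Theorem 1.** The inequality of Davydov (1968) gives $|\operatorname{Cov}(G_t,G_{t+s})|\le12C^2\alpha_G(s)^{1-2/\nu}$. The covariances are thus absolutely summable, and by weak stationarity their sum is $V_0$.

Herrndorf (1984) shows that $T^{-1/2}\sum_{t\le T}\xi_t\overset d\to\mathcal N(0,V)$ for any centred sequence with $\sup_t\|\xi_t\|_\nu<\infty$ for some $\nu>2$, $\sum_s\alpha_\xi(s)^{1-2/\nu}<\infty$ and $\operatorname{Var}(T^{-1/2}\sum_{t\le T}\xi_t)\to V\in(0,\infty)$. Take $\xi_t=G_t-\theta_0$. ∎

Define the error of fold $i$ at $\Gamma$ by
$$R_i(\Gamma)=T^{-1/2}\sum_{t\in\mathcal T_i}\big(g(Z_t;\Gamma)-G_t\big).$$

**Lemma 1.** *Under Assumptions 1–4, $\mathbb E|R_i(\Gamma)|\le\rho_T$ for each non-random $\Gamma=(\mu,e)\in\Xi_T$.*

**Proof.** Put $f=\mu-\mu_0$ and
$$f_t=f(D_t,X_t),\qquad U_t=Y_{t+h}-\mu_0(D_t,X_t),\qquad a_t=w_t(e_0),\qquad b_t=w_t(e)-a_t .$$
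Assumption 3.2 gives $1\le|a_t|\le\eta^{-1}$ and $|b_t|\le\eta^{-2}|(e-e_0)(X_t)|$. The last term of the score (1) is $(a_t+b_t)(U_t-f_t)$, so
$$g(Z_t;\Gamma)-G_t=M_t-b_tf_t,\qquad M_t=\big[f(1,X_t)-f(0,X_t)-a_tf_t\big]+b_tU_t .$$
By the Cauchy–Schwarz inequality, $\mathbb E|b_tf_t|\le\eta^{-2}r_{\mu,T}\,r_{e,T}$.

Assumption 4 gives $\mathbb E[a_tf_t\mid\mathcal H_t]=f(1,X_t)-f(0,X_t)$ and $\mathbb E[b_tU_t\mid\mathcal H_t]=0$. Hence $\mathbb E[M_t\mid\mathcal H_t]=0$. The bracket in $M_t$ equals $\mathbb E[a_tf_t\mid\mathcal H_t]-a_tf_t$, so its $L_2$-norm is at most $\|a_tf_t\|_2\le\eta^{-1}r_{\mu,T}$.

By (2), $|U_t|\le|a_tU_t|=|G_t-\mathbb E[G_t\mid X_t]|$, so $\|U_t\|_\nu\le2C$. Hölder's inequality and $|e-e_0|\le1$ then give
$$\|b_tU_t\|_2\le2C\eta^{-2}\,\|(e-e_0)(X_t)\|_{2\nu/(\nu-2)}\le2C\eta^{-2}\,r_{e,T}^{1-2/\nu}.$$
Thus $\|M_t\|_2\le m:=\eta^{-2}\big(r_{\mu,T}+2C\,r_{e,T}^{1-2/\nu}\big)$.

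For $t>s+h$, the variable $M_s$ is $\mathcal H_t$-measurable, being a function of $Z_s$. Hence $\mathbb E[M_sM_t]=0$. The expansion of $\mathbb E(\sum_{t\in\mathcal T_i}M_t)^2$ therefore has at most $(2h+1)T$ non-zero terms, each at most $m^2$. It follows that
$$\mathbb E|R_i(\Gamma)|\le\sqrt{2h+1}\,m+\sqrt T\,\eta^{-2}r_{\mu,T}\,r_{e,T}=\rho_T.\qquad∎$$

**Proof of Theorems 2 and 3.** In both designs let $\tilde\theta$ be the average of all $T$ true scores, so that $\sqrt T(\hat\theta-\tilde\theta)=\sum_iR_i(\hat\Gamma_{-i})$. Fix $i$ and consider the $[0,1]$-valued function
$$F(S_i,S_{-i})=\mathbf 1\{\hat\Gamma_{-i}\in\Xi_T\}\,\min\big\{1,|R_i(\hat\Gamma_{-i})|\big\}.$$
Lemma 1 gives $\mathbb E\,F(S_i,z)\le\rho_T$ for every fixed value $z$ of the training sample. By Fubini's theorem,
$$\int F\,d(P_{S_i}\otimes Q)\le\rho_T\qquad\text{for every law }Q.\tag{A1}$$

In Theorem 2, the law of $(S_i,S_{-i})$ is such a product, so $\mathbb EF\le\rho_T$. In Theorem 3, let $A$ and $B$ be the parts of $S_{-i}$ before and after the fold, either of which may be empty. Each lies at distance at least $k_T+1$ from the fold. A common independent factor does not change $d$, so
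$$d\big(P_{A,S_i,B},\,P_A\otimes P_{S_i}\otimes P_B\big)\le d\big(P_{A,S_i,B},\,P_A\otimes P_{S_i,B}\big)+d\big(P_{S_i,B},\,P_{S_i}\otimes P_B\big)\le2\beta(k_T+1).$$
Taking $Q=P_A\otimes P_B$ in (A1) gives $\mathbb EF\le\rho_T+2\beta(k_T+1)$. If the learner uses an independent random seed, these bounds hold for each value of the seed and can be averaged.

Now $\mathbb E\min\{1,|R_i(\hat\Gamma_{-i})|\}\le\Delta_T+\mathbb EF$, and $x\mapsto\min\{1,|x|\}$ is subadditive. Summing over $i$ proves (4), and in Theorem 2 the same bound without the $\beta$ term. So $\sqrt T(\hat\theta-\tilde\theta)\to0$ in probability. Finally, $\sqrt T(\tilde\theta-\theta_0)\overset d\to\mathcal N(0,V_0)$ by Theorem 1, applied to the single series or to each of the $K$ independent ones. Slutsky's lemma completes the proof. ∎

**Proof of Theorem 4.**

*The process.* Let $\sigma_t$, $Y_t$, $\xi_{t,j}$ and $\zeta_{t,j}$, for $t\in\mathbb Z$ and $j\ge1$, be independent fair signs. Define
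$$W_{t,j}=\sigma_u\,\xi_{u,j},\qquad\text{where }u=\max\{v<t:\zeta_{v,j}=1\}.$$
Thus $W_{t+1,j}$ equals $\sigma_t\xi_{t,j}$ if $\zeta_{t,j}=1$, and equals $W_{t,j}$ otherwise. The sequences $W_t=(W_{t,j})_j$ and $\xi_t=(\xi_{t,j})_j$ are independent and uniform on $\{\pm1\}^{\mathbb N}$. Identify this space with $[0,1]$ through binary digits, up to a null set, and put
$$X_t=(W_t,\xi_t),\qquad D_t=(1+\sigma_t)/2 .$$

The process is strictly stationary, and $(\sigma_t,Y_{t+h})$ is independent of $\mathcal H_t$. Assumptions 1 and 4 therefore hold with $\mu_0=0$, $e_0=1/2$ and $\theta_0=0$. The scores $G_t=2\sigma_tY_{t+h}$ are bounded and i.i.d., so Assumption 2 holds with $V_0=4$.

*Mixing.* Let $\mathcal A_t$ be generated by $(\sigma_u,Y_{u+h},\xi_u,\zeta_u)_{u\le t}$. Both $(Z_u)_{u\le t}$ and $W_{t+1}$ are $\mathcal A_t$-measurable. The functions $\chi_J(w)=\prod_{j\in J}w_j$, for finite $J$, form an orthonormal basis under the uniform law. Given $\mathcal A_{t-1}$ and $\sigma_t$, the coordinates of $W_{t+1}$ are independent with means $W_{t,j}/2$. Hence
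$$\mathbb E[\chi_J(W_{t+1})\mid\mathcal A_{t-1}]=2^{-|J|}\chi_J(W_t).\tag{A2}$$

An event $B\in\sigma(Z_u:u\ge t+s)$ is determined by $W_{t+s}$ and by signs independent of $\mathcal A_{t+s-1}$. So $\Pr(B\mid\mathcal A_{t+s-1})=\phi(W_{t+s})$ for a function $\phi=\sum_J\phi_J\chi_J$ with values in $[0,1]$. Applying (A2) $s-1$ times gives
$$\Pr(B\mid\mathcal A_t)-\Pr(B)=\sum_{J\ne\emptyset}2^{-(s-1)|J|}\,\phi_J\,\chi_J(W_{t+1}).$$
The $L_2$-norm of the right side is at most $2^{1-s}\operatorname{Var}(\phi)^{1/2}\le2^{-s}$. Therefore $\alpha(s)\le2^{-s}$.

*The learner.* For sign sequences $w$ and $\xi$, let $\langle w,\xi\rangle=\limsup_{N\to\infty}N^{-1}\sum_{j\le N}w_j\xi_j$. Let $\ell$ be the last date in $S_{-i}$. With $\operatorname{sgn}0=0$, set
$$\hat e_{-i}=\tfrac12,\qquad \hat\mu_{-i}\big(d,(w,\xi)\big)=-c_T\operatorname{sgn}\langle W_\ell,\xi\rangle\quad\text{for }d=0,1 .$$
These functions are jointly measurable in their arguments and $S_{-i}$. Let $\Xi_T$ be the convex set of measurable pairs with
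$$\sup|\mu|\le c_T,\qquad\|\mu(D_t,X_t)\|_2\le T^{-1/2},\qquad\sup|e-\tfrac12|\le\tfrac14T^{-1/2}.$$

For each fixed $w$, the strong law of large numbers gives $\langle w,\xi_t\rangle=0$ almost surely. Every possible fit therefore has $L_2$ error zero and lies in $\Xi_T$. So Assumption 3 holds with $\eta=1/4$ and both rates at most $T^{-1/2}$.

All residuals and all functions in $\Xi_T$ are bounded by one, so every additional moment condition of BW (2024) holds. Take $p=1$, $r=q=2$ and $r'=r''=q'=q''=4$. Then $\psi=1/2$ and $\alpha(k_T)^\psi\le T^{-3/2}$. Also $k_T\le T$, since the training samples are non-empty. This verifies all hypotheses.

*The bias.* Given the whole sequence $(\sigma_u)$, the products $W_{\ell,j}\,\xi_{t,j}$ are i.i.d. in $j$. Their mean is $2^{t-\ell}\sigma_t$ if $t<\ell$, because the last update of coordinate $j$ before $\ell$ occurs at $t$ with probability $2^{t-\ell}$. Their mean is zero if $t\ge\ell$. The strong law now gives
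$$\operatorname{sgn}\langle W_\ell,\xi_t\rangle=\sigma_t\,\mathbf 1\{t<\ell\}\quad\text{almost surely.}$$
Since $w_t(1/2)=2\sigma_t$, it follows that for $t\in\mathcal T_i$,
$$g(Z_t;\hat\Gamma_{-i})-G_t=-2\sigma_t\,\hat\mu_{-i}(D_t,X_t)=2c_T\,\mathbf 1\{t<\ell\}.$$
This is non-negative on every fold. It equals $2c_T$ on the first fold, whose training sample lies entirely in its future. Averaging over $t$ yields $\hat\theta-\tilde\theta\ge2c_T/K$. ∎
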